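# Exact View Synthesis Without a Fixed View Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact view synthesis asks for views under which given source queries become equivalent to given target queries. The known procedures search within a fixed view language, so a negative answer leaves open whether a richer language would succeed. We study this question over finite databases, for views that create no new objects. For mappings between regular path queries (RPQs), we prove that if any *generic* (isomorphism-invariant) views succeed, then RPQ views do. The existence of generic views is therefore ExpSpace-complete. For mappings between conjunctive queries, two-way RPQs, or conjunctive RPQs, the same problem is undecidable. It also becomes undecidable for RPQ mappings, already with one target relation, if the views need not be generic.

## 1 Introduction

An exact rewriting involves a target query $q_t$, a set of views $V$, and a source query $q_s$. They satisfy $q_s[V]\equiv q_t$, where $q_s[V]$ evaluates $q_s$ on the output of the views. This equivalence can be solved for either of two unknowns.

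- In *query rewriting*, the views are known and the unknown is $q_s$.
- In *view synthesis*, introduced by Calvanese, De Giacomo, Lenzerini, and Vardi [8], a set of mappings $q_s\leadsto q_t$ is known and the unknown is $V$. The views then describe each source in terms of the target schema.

In both cases a search can fail for two reasons: there may be no solution, or the chosen language may be too weak to express one.

**Rewriting and determinacy.** For query rewriting this distinction is well understood. A rewriting of some kind exists when the views *determine* the query. Nash, Segoufin, and Vianu [19] showed that conjunctive queries (CQs) do not suffice to rewrite CQs determined by CQ views. Non-monotone rewritings are needed even when queries and views are paths [2]. Determinacy is undecidable for CQs [14] and for RPQs [13].

**Does the view language matter?** For view synthesis, the distinction does not seem to have been examined. The algorithms of [8] look for views that are CQs, RPQs, or similar monotone queries, and the subsequent work on mapping simplification [9] likewise fixes the language. For RPQs the problem amounts to matching regular languages, whose complexity was settled by Bala [3]. None of these results tells a designer, after a negative answer, whether negation, counting, or a general program would have helped.

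We therefore allow every view that is *generic* in the sense of Chandra and Harel [10], that is, independent of the names of the objects. Such a view may behave in unrelated ways on non-isomorphic databases. Neither canonical databases nor the correspondence between RPQs and languages applies to it directly.

**Other related work.** Benedikt, Bourhis, Jachiet, and Tsamoura [4] compare CQ views with arbitrary views in a different design problem. Their views must determine a query while revealing little, and no rewriting is prescribed. The absence of a language for the unknown relations also recalls model-conservative extensions in description logics, which are undecidable [17]. We credit individual proof ideas where we use them.

**Contributions of the paper.** We settle the decidability of exact view existence, with generic and with arbitrary views, for every mapping language considered in [8]. Databases are finite throughout, and views return only objects of their input.

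| Mapping language | Generic views | Arbitrary views |
|---|---|---|
| CQs and their unions | undecidable | undecidable |
| RPQs | ExpSpace-complete | undecidable |
| Two-way RPQs | undecidable | undecidable |
| Conjunctive (two-way) RPQs and their unions | undecidable | undecidable |

The decidable entry comes from our main result: RPQ mappings that are exactly captured by generic views are exactly captured by RPQ views. The procedure of [8] for RPQs is thus complete in a sense in which no algorithm for RPQ rewriting can be. We also show that RPQ mappings exactly captured by first-order views are exactly captured by finite unions of words.

The resulting picture differs from the one for fixed view languages. In [8], CQs have the lowest upper bound, NP, and two-way RPQs receive the same bound as RPQs.

**Organization of the paper.** Section 2 fixes notation and lists the results we use, and Section 3 defines the problem. Section 4 treats CQs. Sections 5 and 6 treat RPQs with generic and with arbitrary views, respectively. Section 7 adds inverses and conjunctions, and Section 8 lists open questions.

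## 2 Preliminaries

A *database* $\mathcal D$ over a finite nonempty alphabet $\Sigma$ has a finite nonempty set of objects and a relation $b^{\mathcal D}$ on them for each $b\in\Sigma$. The answer to a query $q$ is written $q^{\mathcal D}$. For CQs, their unions (UCQs), and first-order queries, see [1]. Queries contain no constants.

When all relations are binary, a database is an edge-labeled graph. An *RPQ* $q$ is a regular expression or a nondeterministic word automaton (NWA) over $\Sigma$. It returns the pairs joined by a directed path with label in $\mathcal L(q)$. In particular, $\varepsilon$ returns the identity relation. A *two-way RPQ* (2RPQ) may also use letters $b^-$, denoting the inverse of $b$. *CRPQs* and *C2RPQs* are conjunctive queries whose atoms are RPQs and 2RPQs, respectively. Their unions are *UCRPQs* and *UC2RPQs*.

A *tiling system* is a finite set $T$ with two relations $K_h,K_v\subseteq T^2$. A tiling of the plane, a square, or a torus $\mathbb Z_n^2$ assigns tiles to cells so that horizontal neighbors satisfy $K_h$ and vertical neighbors satisfy $K_v$. By König's lemma, the plane can be tiled iff every square can.

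We use the following published results.

- **(F1)** Finite satisfiability of relational first-order sentences without equality is r.e.-complete (Trakhtenbrot; see [6]).
- **(F2)** Whether a tiling system tiles the plane is co-r.e.-complete [5]. Whether it tiles some torus is r.e.-complete [15].
- **(F3)** Given a regular pattern with variables and a regular language, it is ExpSpace-complete to decide whether substituting regular languages for the variables can make the two equal [3]. The same question for substitutions by finite languages is decidable [3, 16].
- **(F4)** Every first-order query has a radius $\rho$ such that, in any database, it does not distinguish two tuples with isomorphic $\rho$-neighborhoods [12].
- **(F5)** There are arbitrarily large Hasse diagrams with $n$ vertices and independence number $O(n^{3/4})$ [21].

## 3 The Generic View-Existence Problem

As in [8], we have disjoint source and target alphabets $\Sigma_s$ and $\Sigma_t$. A *mapping* $q_s\leadsto q_t$ consists of a query $q_s$ over $\Sigma_s\cup\Sigma_t$ and a query $q_t$ of the same arity over $\Sigma_t$. Sets of mappings are finite. We assume that no target query is empty on all databases. For exact rewritings, this is the nonemptiness requirement of [8].

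An *arbitrary view* of arity $k$ is any function that assigns to each target database a $k$-ary relation on its objects. It is *generic* if every isomorphism from $\mathcal D$ to $\mathcal D'$ maps its value on $\mathcal D$ onto its value on $\mathcal D'$. Views $V$ provide one view $V(a)$ for each $a\in\Sigma_s$. The query $q_s[V]$ evaluates $q_s$ on $\mathcal D$ with each $a$ interpreted as $V(a)^{\mathcal D}$.

**Definition 1.** Views $V$ *exactly capture* a set $M$ of mappings if $q_s[V]^{\mathcal D}=q_t^{\mathcal D}$ for all $q_s\leadsto q_t$ in $M$ and all target databases $\mathcal D$. For a class $\mathcal Q_v$ of views, *exact view existence for $\mathcal Q_v$* asks whether a given $M$ is exactly captured by views from $\mathcal Q_v$.

A *solution* for $\mathcal D$ is an expansion $\mathcal S$ of $\mathcal D$ by source relations, on the same objects, such that $q_s^{\mathcal S}=q_t^{\mathcal D}$ for all mappings in $M$. A relation is *invariant* if all automorphisms of $\mathcal D$ preserve it. A solution is invariant if its relations are.

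**Lemma 2.** *$M$ is exactly captured by arbitrary views iff every target database has a solution. It is exactly captured by generic views iff every target database has an invariant solution. For the mapping languages of Section 2, both conditions are co-r.e.*

*Proof.* The first claim restates the definition. Generic views clearly produce invariant solutions. Conversely, choose one database in each isomorphism class, and an invariant solution for it. Transport this solution to the other members of the class along isomorphisms. By invariance, the result does not depend on the isomorphism used, so it defines generic views. Finally, each database has finitely many expansions, so one can search for a database that violates either condition. ∎

## 4 Generic Views for (U)CQs

CQ mappings can require non-monotone views. Consider
$$
\begin{aligned}
\exists z\,(a(y,z)\wedge P(z)) &\leadsto R(y)\wedge\exists z\,P(z),\\
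P(y)\wedge\exists z\,(a(y,z)\wedge Z(z)) &\leadsto R(y)\wedge P(y)\wedge Z(y).
\end{aligned}
$$
The view $V(a)=R(y)\wedge P(z)\wedge(P(y)\to z=y)$ captures both mappings exactly. On the database $\{R(1),P(2),Z(2)\}$, the first mapping forces $a(1,2)$. After adding $P(1)$, the second forbids it. Hence no monotone view works.

This ability to express negation extends to all of first-order logic. We represent *false* by the equality relation and *true* by the full binary relation, in the spirit of equational encodings of logic such as [18]. Intersection then acts as conjunction, and composition acts as disjunction.

**Theorem 3.** *For CQ mappings, and hence for UCQ mappings, exact view existence is undecidable for every class $\mathcal Q_v$ that contains the first-order views. For generic views and for arbitrary views it is co-r.e.-complete.*

*Proof.* Let $\Phi$ be a relational sentence without equality, built with $\neg,\wedge,\exists$ from variables $\bar x=x_1,\dots,x_k$, where $k\ge1$. We construct mappings that are exactly captured by first-order views if $\Phi$ has no finite model, and by no views at all otherwise. The theorem then follows from (F1) and Lemma 2.

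The target alphabet has unary symbols $O,B,Z$, and an $(\ell+1)$-ary symbol $R'$ for each $\ell$-ary symbol $R$ of $\Phi$. Each subformula $\varphi$ that is an atom or a negation has a source symbol $a_\varphi$ of arity $k+3$. For every subformula we define a CQ $C_\varphi(\bar x,w,u,v)$:

- $C_\varphi=a_\varphi(\bar x,w,u,v)$ for atoms and negations;
- $C_{\psi\wedge\chi}=C_\psi\wedge C_\chi$;
- $C_{\exists x_i\psi}=\exists x_i\,(O(x_i)\wedge C_\psi)$.

Below we display only the last two arguments of $C_\varphi$, and we write $\exists^B v\,\alpha$ for $\exists v\,(B(v)\wedge\alpha)$. Every mapping has the free variables $\bar x,w,u$, and both of its sides are implicitly conjoined with the guard
$$O(x_1)\wedge\dots\wedge O(x_k)\wedge B(w)\wedge B(u).$$

For each atom $\varphi=R(\bar y)$, we take
$$R'(\bar y,w)\wedge\exists^Bv\,(C_\varphi(u,v)\wedge Z(v))\ \leadsto\ R'(\bar y,w)\wedge Z(u),\tag{1}$$
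$$\exists^Bv\,(C_\varphi(w,v)\wedge R'(\bar y,v))\ \leadsto\ \exists^Bv\,R'(\bar y,v).\tag{2}$$
For each subformula $\varphi=\neg\psi$, we take
$$\exists^Bv\,(C_\varphi(u,v)\wedge C_\psi(u,v)\wedge Z(v))\ \leadsto\ Z(u),\tag{3}$$
$$\exists^Bz\,\exists^Bv\,(C_\varphi(u,z)\wedge C_\psi(z,v)\wedge Z(v))\ \leadsto\ \exists^Bv\,Z(v).\tag{4}$$
The last mapping is
$$\exists^Bv\,(C_\Phi(u,v)\wedge Z(v))\ \leadsto\ Z(u).\tag{5}$$

*Suppose that $\Phi$ has no finite model.* Obtain $\varphi^*(\bar x,w)$ from $\varphi$ by relativizing quantifiers to $O$ and replacing each $R(\bar y)$ by $\neg R'(\bar y,w)$. Let $V(a_\varphi)$ be $u=v\vee\varphi^*$.

Fix a database and values of $\bar x,w,u$ that satisfy the guard, so that $O$ is nonempty. By induction on $\varphi$, the relation $C_\varphi(\cdot,\cdot)$ is full if $\varphi^*$ holds, and is equality otherwise. We check the mappings.

- If $R'(\bar y,w)$ holds, then $C_\varphi$ is equality in (1) and (2). Thus (1) holds, and both sides of (2) are true with $v=w$.
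- If $R'(\bar y,w)$ fails, both sides of (1) are false, and (2) holds because $C_\varphi$ is full.
- In (3) and (4), one of $C_\varphi,C_\psi$ is full and the other is equality. Their intersection is equality and their composition is full.
- The formula $\Phi^*$ evaluates $\Phi$ in a finite structure with universe $O$, so it is false. Hence $C_\Phi$ is equality, and (5) holds.

*Suppose that $\Phi$ has a finite model $\mathcal A$.* Define a database in which $O$ is the universe of $\mathcal A$, $B=\{0,1\}$ consists of two new objects, $Z=\{0\}$, and
$$R'=(O^\ell\times\{0\})\cup\big((O^\ell\setminus R^{\mathcal A})\times\{1\}\big).$$
Assume that it has a solution, and set $w=u=1$. We claim that, for all $\bar x\in O^k$, $C_\varphi(1,0)$ holds iff $\mathcal A\models\varphi(\bar x)$.

For a false atom, (1) excludes $C_\varphi(1,0)$. For a true atom, the only possible witness in (2) is $v=0$, which forces $C_\varphi(1,0)$. For $\varphi=\neg\psi$, mapping (3) says that at most one of $C_\varphi(1,0)$ and $C_\psi(1,0)$ holds. Mapping (4) says that at least one holds, since its witness $z$ is $0$ or $1$. The cases of $\wedge$ and $\exists$ follow from the definition of $C_\varphi$.

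Thus $C_\Phi(1,0)$ holds, which contradicts (5). ∎

## 5 Symmetry-Based Solution for RPQs

We now show that generic views can be replaced by RPQ views when the mappings are RPQs. There are two obstacles. First, a source query may join the ends of a target path through objects that are not on that path. Second, a view may treat two paths with the same label differently. We remove the first obstacle with a highly symmetric database, and the second by the pigeonhole principle.

Our database refines the mod-2 homology cover of a complete acyclic graph. The use of symmetric finite covers in place of tree unfoldings is familiar from [20], and automorphisms that twist along cycles are familiar from [7].

Let $\mathbb H$ be the incidence graph of the Fano plane. Its two *sides* are the 7 points and the 7 lines. Its automorphism group $\Gamma$ is transitive on all 14 vertices, and each automorphism preserves or swaps the sides. Let $\Gamma_0\cong GL_3(\mathbb F_2)$ be the subgroup that preserves them.

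**Lemma 4.** *Let $x,y,z$ be vertices of $\mathbb H$ with $x\ne y$ and $z\ne y$. Some $\gamma\in\Gamma_0$ satisfies $\gamma(y)=y$ and $\mathrm{dist}(x,\gamma(z))\ge2$.*

*Proof.* By duality, assume that $y$ is a point. Besides $\{y\}$, its stabilizer has three orbits: the 6 other points, the 4 lines missing $y$, and the 3 lines through $y$. The set consisting of $x$ and its neighbors has at most three vertices on each side, so it contains neither of the first two orbits. It contains the third only if $x=y$. Hence the orbit of $z$ is not contained in this set. ∎

Fix $N\ge1$. We call $0,\dots,N$ *levels*, and we define the set of *arcs*
$$E=\{(i,b,i') : 0\le i<i'\le N,\ b\in\Sigma_t\}.$$
For $X\subseteq E$, let $\partial X$ be the set of levels incident to an odd number of arcs of $X$. The map $\partial$ commutes with the symmetric difference $\triangle$.

Consider tuples $x$ that assign a vertex $x[e]$ of $\mathbb H$ to each arc $e$. Let $\mathrm{odd}(x)$ be the set of arcs $e$ for which $x[e]$ is a line. The database $\mathcal D_N$ is defined as follows.

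- Its objects are the tuples $x$ with $\partial\,\mathrm{odd}(x)=\{0\}\triangle\{i\}$ for some level $i$. This level is unique, and we write $\mathrm{lev}(x)=i$.
- For each arc $e=(i,b,i')$ and each object $x$ of level $i$, there is a $b$-edge from $x$ to every tuple obtained by replacing $x[e]$ with one of its neighbors in $\mathbb H$. Such a tuple is an object of level $i'$.

Any two objects satisfy
$$\partial\big(\mathrm{odd}(x)\triangle\mathrm{odd}(y)\big)=\{\mathrm{lev}(x)\}\triangle\{\mathrm{lev}(y)\}.\tag{6}$$
Let $G$ be the group of all $(\gamma_e)\in\Gamma^E$ such that $\partial\{e:\gamma_e\text{ swaps the sides}\}=\emptyset$. It acts on tuples coordinatewise.

**Lemma 5.**

1. *$G$ acts on $\mathcal D_N$ by automorphisms, and the objects of each level form one orbit.*
2. *There is at most one directed path from an object $x$ to an object $y$. If there is one, then $x$ and $y$ differ exactly at the arcs it uses, and have adjacent entries there.*
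3. *For all levels $i_0<\dots<i_n$ and every word $w\in\Sigma_t^n$, some path labeled $w$ visits exactly these levels.*

*Proof.* (1) An element of $G$ changes $\mathrm{odd}(x)$ by a set with empty boundary. It therefore preserves levels, and hence edges. If $x$ and $y$ have the same level, choose each $\gamma_e$ so that it sends $x[e]$ to $y[e]$. The resulting tuple is in $G$ by (6).

(2) Levels increase along a path, so no arc is used twice. The endpoints therefore determine the arcs, their order, and the intermediate objects.

(3) A tuple consisting of points has level $0$, and every arc can be followed from every object at its initial level. ∎

We write $\lambda(x,y)$ for the label of the path from $x$ to $y$, when there is one. In particular, $\lambda(x,x)=\varepsilon$. The next lemma removes the first obstacle.

**Lemma 6.** *Let $R_1,\dots,R_k$ be invariant binary relations on $\mathcal D_N$ such that every pair in their composition is joined by a directed path. Suppose that $(z_{j-1},z_j)\in R_j$ for $j=1,\dots,k$. Then $z_0,\dots,z_k$ lie on the path from $z_0$ to $z_k$, in this order, possibly with repetitions.*

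*Proof.* Fix an arc $e$, and let $d_j=\mathrm{dist}(z_{j-1}[e],z_j[e])$. We first show that
$$d_1+\dots+d_k\le1.\tag{7}$$

Let $\Gamma_0$ act on objects through coordinate $e$ alone. These maps belong to $G$. Starting from $\gamma_0=\mathrm{id}$, we choose $\gamma_1,\dots,\gamma_k\in\Gamma_0$ so that the objects $z'_j=\gamma_j(z_j)$ satisfy
$$\gamma_j(z_{j-1})=z'_{j-1}\qquad\text{and}\qquad \mathrm{dist}(z_0[e],z'_j[e])\ge\min(2,\,d_1+\dots+d_j).$$
There are three cases.

- If $d_j=0$, let $\gamma_j=\gamma_{j-1}$. The distance does not change.
- If $d_1+\dots+d_{j-1}=0$, again let $\gamma_j=\gamma_{j-1}$, which is the identity. The distance is $d_j$.
- Otherwise, both $z_0[e]$ and $\gamma_{j-1}(z_j[e])$ differ from $z'_{j-1}[e]$. Lemma 4 gives a $\gamma$ that fixes $z'_{j-1}[e]$ and sends $\gamma_{j-1}(z_j[e])$ to distance at least 2 from $z_0[e]$. Let $\gamma_j=\gamma\circ\gamma_{j-1}$.

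By invariance, $(z'_{j-1},z'_j)=\gamma_j(z_{j-1},z_j)\in R_j$. So a path joins $z_0$ to $z'_k$, and Lemma 5(2) gives $\mathrm{dist}(z_0[e],z'_k[e])\le1$. This proves (7).

Let $Y_j$ be the set of arcs at which $z_0$ and $z_j$ differ. By (7), each coordinate changes at most once along $z_0,\dots,z_k$, and it then changes side. Consequently,
$$Y_0\subseteq\dots\subseteq Y_k,\qquad Y_j=\mathrm{odd}(z_0)\triangle\mathrm{odd}(z_j),$$
and $z_j$ agrees with $z_k$ on $Y_j$.

The arcs of $Y_k$ form a simple path of levels that starts at $\mathrm{lev}(z_0)$. Its subset $Y_j$ is a union of vertex-disjoint maximal segments, whose ends make up $\partial Y_j$. By (6), $\partial Y_j=\{\mathrm{lev}(z_0)\}\triangle\{\mathrm{lev}(z_j)\}$. So $Y_j$ is empty or is a single segment starting at $\mathrm{lev}(z_0)$. Hence $z_j$ is the object reached after $|Y_j|$ steps of the path from $z_0$ to $z_k$. ∎

We next define finitely many candidate views, which depend only on $M$. Like the solutions in [8, 11], they are unions of congruence classes of the target automata.

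For each mapping $m\in M$, take an $\varepsilon$-free NWA for its source query, with initial state $p_m$. Take also a complete deterministic automaton for its target query, with initial state $r_m$. We assume that all state sets are disjoint, and we write $\delta_s$ and $\delta_t$ for the source and target transition functions. Let $\Pi$ be the set of pairs $(p,r)$ of a source state and a target state of the same mapping. For $\tau\subseteq\Pi$ and $c\in\Sigma_s\cup\Sigma_t$, put
$$L_\tau(c)=\{w\in\Sigma_t^* : (p',\delta_t(r,w))\in\tau\text{ for all }(p,r)\in\tau\text{ and }p'\in\delta_s(p,c)\}.$$
This is a finite intersection of regular languages. Let $V_\tau$ assign to each $a\in\Sigma_s$ the RPQ with language $L_\tau(a)$.

**Lemma 7.** *Let $n\ge1$ and $N=n\cdot2^{|\Pi|}$. If $\mathcal D_N$ has an invariant solution, then there is a $\tau\subseteq\Pi$ such that, for every $q_s\leadsto q_t$ in $M$:*

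1. *$\mathcal L(q_s[V_\tau])\subseteq\mathcal L(q_t)$, and*
2. *every word of $\mathcal L(q_t)$ of length at most $n$ is in $\mathcal L(q_s[V_\tau])$.*

*Proof.* Let $\mathcal S$ be an invariant solution. A *forward walk to $y$* is a sequence $z_0,c_1,z_1,\dots,c_k,z_k=y$, with $k\ge0$, in which each pair $(z_{j-1},z_j)$ is in $c_j^{\mathcal S}$ and is joined by a directed path of $\mathcal D_N$. The *type* of $y$ is the set of pairs $(p,r)$ such that, for some $m\in M$ and some forward walk to $y$,
$$p\in\delta_s(p_m,c_1\cdots c_k)\qquad\text{and}\qquad r=\delta_t(r_m,\lambda(z_0,y)).$$

Automorphisms preserve types, so by Lemma 5(1) the type of an object depends only on its level. There are $N+1$ levels, so some type $\tau$ occurs on at least $n+1$ of them. Extending a forward walk by one step shows the following.

> $(*)$ If $x$ and $y$ have type $\tau$, $(x,y)\in c^{\mathcal S}$, and $\lambda(x,y)$ is defined, then $\lambda(x,y)\in L_\tau(c)$.

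At least two levels have type $\tau$, so $(*)$ and Lemma 5(3) give $b\in L_\tau(b)$ for all $b\in\Sigma_t$.

(1) Let $m$ be $q_s\leadsto q_t$, and let $w\in\mathcal L(q_s[V_\tau])$. Then $w\in L_\tau(c_1)\cdots L_\tau(c_k)$ for some $c_1\cdots c_k\in\mathcal L(q_s)$. The empty walk shows that $(p_m,r_m)\in\tau$. Following an accepting run on $c_1\cdots c_k$ and applying the definition of $L_\tau$, we obtain $(p,\delta_t(r_m,w))\in\tau$ with $p$ final.

This pair is witnessed by a forward walk from some $z_0$ to some $y$. Since $p$ is final, $(z_0,y)\in q_s^{\mathcal S}=q_t^{\mathcal D_N}$. Paths are unique, so $\lambda(z_0,y)\in\mathcal L(q_t)$. Hence the state $\delta_t(r_m,w)=\delta_t(r_m,\lambda(z_0,y))$ is final, and $w\in\mathcal L(q_t)$.

(2) Let $w\in\mathcal L(q_t)$ have length at most $n$. By Lemma 5(3), it labels a path all of whose objects have type $\tau$. The pair of its endpoints is in $q_s^{\mathcal S}$. So there are a word $c_1\cdots c_k\in\mathcal L(q_s)$ and objects $z_0,\dots,z_k$, leading from the first endpoint to the second, with $(z_{j-1},z_j)\in c_j^{\mathcal S}$.

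The composition of the relations $c_j^{\mathcal S}$ is contained in $q_t^{\mathcal D_N}$, so Lemma 6 applies. Thus every $z_j$ has type $\tau$, and
$$w=\lambda(z_0,z_1)\cdots\lambda(z_{k-1},z_k).\tag{8}$$
If $c_j\in\Sigma_t$, then the $j$-th factor is $c_j$. If $c_j\in\Sigma_s$, then it belongs to $L_\tau(c_j)$ by $(*)$. Hence $w\in\mathcal L(q_s[V_\tau])$. ∎

**Theorem 8.** *For a set $M$ of RPQ mappings, the following are equivalent.*

1. *$M$ is exactly captured by generic views.*
2. *Every acyclic target database has an invariant solution.*
3. *$M$ is exactly captured by RPQ views.*

*Hence, for RPQ mappings, exact view existence is ExpSpace-complete for every class of generic views that contains the RPQs.*

*Proof.* Clearly (3) implies (1), and (1) implies (2). Assume (2). Every $\mathcal D_N$ is acyclic, so Lemma 7 provides a set $\tau$ for every $n$. One of these sets occurs for infinitely many $n$. It satisfies $\mathcal L(q_s[V_\tau])=\mathcal L(q_t)$ for all mappings in $M$, which gives (3).

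Condition (3) is decidable in ExpSpace by [8], and is ExpSpace-hard by (F3). ∎

The same argument determines when the views can be written without recursion.

**Theorem 9.** *A set of RPQ mappings is exactly captured by first-order views iff it is exactly captured by RPQ views with finite languages. Hence, for RPQ mappings, exact view existence for first-order views is decidable.*

*Proof.* RPQs with finite languages are first-order. Conversely, let first-order views $V$ exactly capture $M$, and let $\rho$ be a common radius for them as in (F4). Apply the proof of Lemma 7 to the solution produced by $V$. We claim that every factor in (8) with $c_j\in\Sigma_s$ has length at most $2\rho+1$.

Suppose that one is longer, and let $e$ be an arc of the path from $z_{j-1}$ to $z_j$. The group $\Gamma_0$ is transitive on each side of $\mathbb H$. So some $\gamma\in\Gamma_0$, acting through coordinate $e$, sends $z_j[e]$ to a vertex at distance 3 from $z_{j-1}[e]$.

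Both $z_j$ and $\gamma(z_j)$ differ from $z_{j-1}$ in more than $2\rho+1$ coordinates. Each edge changes one coordinate, so both are at undirected distance more than $2\rho+1$ from $z_{j-1}$. Since $\gamma$ is an automorphism, the pairs $(z_{j-1},z_j)$ and $(z_{j-1},\gamma(z_j))$ have isomorphic $\rho$-neighborhoods. The second pair is therefore also in $c_j^{\mathcal S}$.

Lemma 6 now applies to $z_0,\dots,z_{j-1},\gamma(z_j),\dots,\gamma(z_k)$. It yields a path from $z_{j-1}$ to $\gamma(z_j)$, which contradicts Lemma 5(2). This proves the claim.

Both conclusions of Lemma 7 thus hold when $V_\tau$ is restricted to words of length at most $2\rho+1$. This bound does not depend on $n$, so we conclude as in Theorem 8. For decidability, concatenate the mappings with a fresh separator, as in [8], and apply (F3). ∎

## 6 Arbitrary Views for RPQs

Theorem 8 fails without genericity. Consider
$$(aa'+a'a)\,b\leadsto b,\qquad aa+b^+\leadsto b^+ .$$
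For RPQ views, the first mapping forces $\varepsilon\in\mathcal L(V(a))$, and the second forbids it.

Yet every database has a solution. Some object $z$ lies on a $b$-cycle or has no $b$-successor. Group the objects into pairs $(x_i,y_i)$, leaving out $z$ if their number is odd. Let $a$ consist of these pairs, together with $(z,z)$ if $z$ was left out and lies on a cycle. Let $a'$ be the inverse of $a$. Then $aa'+a'a$ is the identity on a set that contains every object with a $b$-successor, and $aa$ is contained in $b^+$.

A view can compute this solution if it has access to an order on the objects. We use the same freedom to arrange the objects in a grid. The grid will have a small set of defects, whose size is controlled by the following lemma.

**Lemma 10.** *Every database over $\{b\}$ with $n$ objects has a set $I$ of at least $\sqrt n/2$ objects such that every $b$-edge with both ends in $I$ is an answer to $bb^+$.*

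*Proof.* Order each strongly connected component linearly, and order distinct components by reachability. The resulting partial order has an antichain or a chain of size at least $\sqrt n$. Note that every edge on a cycle is an answer to $bb^+$.

An antichain spans only loops, so it can serve as $I$. From a chain, take the first, third, fifth, and so on. An edge that goes upward between two chosen objects skips a member of the chain, so its ends are also joined by a path of length at least 2. Every other edge between chosen objects lies on a cycle. ∎

**Theorem 11.** *For RPQ mappings, exact view existence for arbitrary views is co-r.e.-complete, even when $\Sigma_t=\{b\}$.*

*Proof.* By Lemma 2 and (F2), it suffices to reduce from tiling the plane. Let $(T,K_h,K_v)$ be a tiling system. The source symbols are $d$, a symbol $a_t$ for each $t\in T$, and symbols $p,\bar p$ for each $p\in\{h,v,g_1,\dots,g_8\}$. The mappings are
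$$p\bar p\leadsto\varepsilon\ \text{ for each }p,\qquad hv\bar h\bar v\leadsto\varepsilon,\qquad \sum_{t\in T}a_t\leadsto\varepsilon,\tag{9}$$
$$dbd+\sum_{t\ne t'}a_ta_{t'}+bb^+\ \leadsto\ bb^+,\tag{10}$$
$$\sum_{j=1}^{8}g_j\,d\,\bar g_j\ +\sum_{(t,t')\in K_h,\ (t,t'')\in K_v}a_t\,(h\,a_{t'}\,\bar h)\,(v\,a_{t''}\,\bar v)\ \leadsto\ \varepsilon.\tag{11}$$
Given permutations $h,v$ and a tile for each object, call $x$ *good* if the tiles of $x,h(x)$ satisfy $K_h$ and the tiles of $x,v(x)$ satisfy $K_v$. Otherwise call $x$ *bad*.

*Suppose that the plane can be tiled.* Number the objects of a given database $0,\dots,n-1$, and let $k=\lceil\sqrt n\rceil$. Put $h(x)=x+1$ and $v(x)=x+k$, both modulo $n$. Give the object $x=i+kj$, where $0\le i<k$, the tile of cell $(i,j)$. Let $a_t$ be the identity on the objects with tile $t$.

An object can be bad only if $i=k-1$ or $x\ge n-k$. So there are at most $2k\le4\sqrt n$ bad objects. Let $d$ be the identity on the set $I$ of Lemma 10. Since $4\sqrt n\le8|I|$, we can choose permutations $g_1,\dots,g_8$ so that each bad object is sent into $I$ by one of them. Let each $\bar p$ be the inverse of $p$. Then (9), (10), and (11) hold.

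*Suppose that every database has a solution.* Take a Hasse diagram with $n$ vertices from (F5), with its edges directed upward and labeled $b$. The relation $bb^+$ contains no loop and no $b$-edge. Consider a solution for this database.

Each $p$ is a permutation with inverse $\bar p$. Indeed, for each $x$ choose $\pi(x)$ with $p(x,\pi(x))$ and $\bar p(\pi(x),x)$. Since $p\bar p$ is the identity, $\pi$ is injective, and hence bijective. For the same reason, each of $p(x,\pi(y))$ and $\bar p(\pi(x),y)$ implies $x=y$.

By (9), $h$ and $v$ commute. By (9) and (10), the relations $a_t$ assign exactly one tile to each object. By (11), $d$ is the identity on some set $I$, and at most $8|I|$ objects are bad. By (10), $I$ is independent, so $|I|=O(n^{3/4})$.

Now fix $k$, and take $n$ so large that $8k^2|I|<n$. Then there is an object $x$ for which all $h^iv^j(x)$ with $0\le i,j<k$ are good. Their tiles form a tiling of the $k\times k$ square. As $k$ was arbitrary, the plane can be tiled. ∎

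## 7 Extensions

We now show that the decidability given by Theorem 8 is lost if either inverses or conjunctions are added to the mapping language.

### 7.1 2RPQs

With inverses, a mapping can demand that every connected component contain a given pattern. We demand a certificate that the component is not a correctly tiled grid. Using the unknown relations to point at grid defects follows the undecidability proofs for model-conservativity [17]. Here the certificate must also be chosen generically.

**Theorem 12.** *For 2RPQ mappings, exact view existence is undecidable for every class $\mathcal Q_v$ that contains the generic polynomial-time views. For generic views and for arbitrary views it is co-r.e.-complete.*

*Proof.* Let $(T,K_h,K_v)$ be a tiling system. Put $\Sigma_t=\{h,v,f\}\cup T$ and $\Sigma_s=\{a_h,a_v,a_T,r,r'\}$. An object *carries* the tile $t$ if it has an outgoing $t$-edge. Define
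$$
\begin{aligned}
W&=\Big(\sum_{b\in\Sigma_t}(b+b^-)\Big)^*,\\
\mathit{Same}&=h^-h+v^-v+v^-h^-vh,\\
\mathit{Clash}&=\sum_{(t,t')\notin K_h}t^-h\,t'+\sum_{(t,t')\notin K_v}t^-v\,t',\\
\mathit{Defect}&=a_h+a_v+a_T+\mathit{Clash}+r\cdot\mathit{Same}\cdot r'.
\end{aligned}
$$
There are two mappings:
$$a_hh+a_vv+a_T\Big(\sum_{t\in T}t\Big)+rr'+f\ \leadsto\ f,\tag{12}$$
$$W\cdot\mathit{Defect}\cdot W\ \leadsto\ W.\tag{13}$$
We show that no views exactly capture them if some torus can be tiled, and that generic polynomial-time views do otherwise. The theorem then follows from (F2) and Lemma 2.

*Suppose that some torus can be tiled.* Represent it with $h$-edges, $v$-edges, a $t$-loop at each cell with tile $t$, and no $f$-edges. In a solution, (12) forces $a_h$, $a_v$, $a_T$, and $rr'$ to be empty. Moreover, $\mathit{Same}$ is the identity and $\mathit{Clash}$ is empty. So $\mathit{Defect}$ is empty, and (13) fails.

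*Suppose that no torus can be tiled.* Let $a_h$, $a_v$, and $a_T$ be the identity on the objects that have no $h$-successor, no $v$-successor, and no tile, respectively.

To define $r$ and $r'$, we compute an ordered partition of each weakly connected component. Start with a single class. In each round, give every object the signature consisting of its class number and the set of pairs $(b,i)$ such that it has a $b$-successor in class $i$. Split the classes by signature, and number the new classes in lexicographic order of signatures. Stop when no class splits. This takes polynomial time and commutes with isomorphisms. At the end, for every $b\in\Sigma_t$, objects of the same class have $b$-successors in the same classes.

If $\mathit{Same}$ links two distinct classes of the component, take the least such pair $(P,P')$. On this component, let $r$ be the identity on $P$, and let $r'$ be the identity on $P'$. If there is no such pair, leave both empty on this component.

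These views are generic and satisfy (12). They link only objects of the same component, and $W$ returns exactly the pairs in the same component. So (13) holds provided that $\mathit{Defect}$ is nonempty on every component.

Assume that it is empty on some component. There, every object has an $h$-successor, a $v$-successor, and a tile, and $\mathit{Same}$ links only objects of the same class. By the first two terms of $\mathit{Same}$, the relations $h$ and $v$ induce total functions $\hat h$ and $\hat v$ on the classes. By the third term, these functions commute.

All objects of a class $P$ carry the same tiles. Choose one of them, $\theta(P)$. Since $\mathit{Clash}$ is empty, we have $(\theta(P),\theta(\hat hP))\in K_h$ and $(\theta(P),\theta(\hat vP))\in K_v$. There are finitely many classes, so some $n\ge1$ satisfies $\hat h^{2n}=\hat h^n$ and $\hat v^{2n}=\hat v^n$. For any class $P$, the map
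$$(i,j)\mapsto\theta(\hat h^{\,n+i}\hat v^{\,n+j}P),\qquad 0\le i,j<n,$$
then tiles the torus $\mathbb Z_n^2$, a contradiction. ∎

### 7.2 CRPQs and UC2RPQs

A conjunctive query can define the inverse of a relation, and it can test a pattern for nonemptiness directly. The same reduction therefore applies.

**Theorem 13.** *The conclusions of Theorem 12 hold for CRPQ mappings, even without Kleene star. Hence they hold for UCRPQ, C2RPQ, and UC2RPQ mappings.*

*Proof.* For each $b\in\Sigma_t$, add a source symbol $\bar b$ and the mapping $\bar b(x,y)\leadsto b(y,x)$. This forces $\bar b$ to be the inverse of $b$. Replace each $b^-$ in $\mathit{Defect}$ by $\bar b$. Keep (12), and replace (13) by
$$\exists x',y,z\,\big(h(x,x')\wedge\mathit{Defect}(y,z)\big)\ \leadsto\ \exists x'\,h(x,x').$$
On a tiled torus, $h$ is nonempty and $\mathit{Defect}$ is forced to be empty, so there is no solution. If no torus can be tiled, take the views of Theorem 12 together with the inverses. They make $\mathit{Defect}$ nonempty on every database, so they exactly capture the mappings. ∎

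## 8 Conclusions

We have asked whether a failure of exact view synthesis can be blamed on the view language. For RPQ mappings and generic views it cannot: if RPQ views do not exist, then a finite acyclic database rules out all generic views. For each of the other mapping languages of [8], the existence of generic views is undecidable. Consequently, no class of generic views with a decidable existence problem is complete for them.

Three questions remain open. The first is whether the existence of first-order views is decidable for 2RPQ mappings, since the views in Theorem 12 use iteration. The second is whether generic view existence is decidable for 2RPQ mappings without Kleene star, which our reduction needs in $W$. The third concerns views that may create objects, as in data exchange. Lemma 6 does not apply to them, and we do not know which view language is complete for RPQ mappings in that setting.
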